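# Exact Label Recovery in Euclidean Random Graphs with Corrupted Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-community symmetric Geometric Hidden Community Model when some vertices lie. An adversary selects up to a $\gamma$ fraction of the expected population of every visibility ball and rewrites all observations involving those vertices. We determine the sharp thresholds for partial, almost exact, and exact recovery of the remaining labels, in every dimension, and attain all three in polynomial time.

For $d\ge2$, partial recovery breaks down at a geometric constant $\gamma_d$ that depends on neither the intensity nor the observation distributions. In the plane, $\gamma_2=\frac16+\frac{\sqrt3}{4\pi}\approx0.3045$. Above $\gamma_d$, a vanishing fraction of corrupted vertices reduces every estimator to guessing. For $d\ge3$, almost exact recovery can fail earlier, at a point set by the single fullest visibility ball. Exact recovery also requires a clipped Chernoff–Hellinger criterion and a second large-deviation criterion, which can make local-to-global amplification fail. The main tool is a sharp inequality: among pairs of subsets of the unit ball at distance at least one, opposite caps maximize the product of the volumes.

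## 1 Introduction

In spatial inference problems, observations are available only between nearby vertices. Sankararaman and Baccelli [25] modeled this through the Geometric Stochastic Block Model (GSBM). Gaudio, Guan, Niu, and Wei [10] extended it to the Geometric Hidden Community Model (GHCM), which allows general observation distributions. They found its exact recovery threshold under a distinctness assumption. The threshold is that of the *genie estimator*, which labels one vertex given all other labels, a phenomenon called *local-to-global amplification*.

Two further results of [10] concern robustness. The threshold of the two-community GSBM survives a monotone adversary, whose changes agree with the true labels. In addition, the refinement phase tolerates an arbitrary set of mislabeled vertices, provided that each visibility ball contains few of them. Neither result covers false observations. These are dangerous in a spatial model, because labels travel between distant regions only through the vertices in between. We therefore ask: *how much of each visibility ball may lie?*

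### 1.1 Corrupted Vertices

In the non-geometric block model, corrupting an $\epsilon$ fraction of the vertices adds only $O(\epsilon)$ to the error [20]. The geometric model behaves very differently. We show that it has exactly four obstructions to recovery.

1. **Walls.** Corrupting half of the vertices in a layer one visibility radius thick hides the relative labeling of the two sides.
2. **Lack of a seed.** If three allowed sets of corrupted vertices cover the whole graph, the data can have three incompatible explanations.
3. **Bubbles.** Even when long walls exceed the budget, a small closed wall can be built where the point process is unusually thin.
4. **Single vertices.** Corrupted neighbors can cancel the evidence about one vertex.

When none of these is available, a two-phase algorithm recovers every honest label. Its first phase propagates the *list* of all locally plausible labelings, rather than a single estimate.

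### 1.2 A Geometric Inequality

The cost of a flat wall is easy to compute. The difficulty is to show that no wall, however curved or irregular, is cheaper. We prove that every wall fills at least as much of some visibility ball as a central slab does. This follows from Theorem 2.4, an inequality of Blaschke–Santaló type for separated subsets of the ball.

### 1.3 Further Related Work

**Community recovery in geometric graphs.** The threshold of the symmetric GSBM is due to [1, 13], and the Chernoff–Hellinger (CH) divergence to [2]. After [10], Gaudio and Guan [9] removed distinctness for two communities. Gaudio and Jin [11, 12] allowed distance-dependent distributions, and Hoeneveld, Otto, and Sala [14] weakened the assumptions further. To our knowledge, the monotone result of [10] is the only earlier guarantee for these models under an adversary.

**Robust inference.** Liu and Moitra [20] obtained minimax rates under vertex corruptions without geometry; see [15] for recent developments. Our plausibility test resembles their condition that sums over rectangles be positive. Clipping the likelihood ratio is due to Huber [16], and the three-explanation argument follows the classical bound for Byzantine agreement [23].

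**Locally bounded faults.** Our adversary's budget is the one Koo [17] introduced for noiseless broadcast on a grid. The obstruction formed by two fault sets that jointly cut the graph appears in [17, 24, 22]. Bhandari and Vaidya [7] found the exact tolerance for the $\ell_\infty$ metric. For the Euclidean plane they gave approximate bounds of $0.23$ and $0.3$ of a neighborhood, the latter from a flat wall; see [21] for a later protocol. We know of no earlier proof that flat walls are optimal.

**Concentration on the ball.** The Brunn–Minkowski argument of [6] gives a version of Theorem 2.4 with a non-sharp constant. Akopyan and Karasev proved a sharp waist inequality for the ball in the limit of thin neighborhoods [4], and studied its failure for thick ones [5]. Our combination of polar coordinates with a one-dimensional argument is modeled on proofs of functional Santaló inequalities [8].

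### 1.4 Notation and Organization

We measure distance in units of the visibility radius. Let $B_z(r)$ be the closed ball of radius $r$ about $z$, let $B_z=B_z(1)$, and let $\nu_d=\operatorname{vol}(B_z)$. The closed $r$-neighborhood of a set $E$ is $E^{+r}$.

Let $h(y)=1-y+y\log y$. A Poisson variable of mean $\mu$ is at most $y\mu$ (for $y\le1$), or at least $y\mu$ (for $y\ge1$), with probability at most $e^{-\mu h(y)}$. These bounds are tight up to a factor $e^{o(\mu)}$. We refer to [18] for standard facts on Poisson processes.

**Organization.** Section 2 states the results, Section 3 gives the algorithm, and Section 4 outlines the proofs. Section 5 lists open problems. Appendix A proves the geometric inequality, Appendix B proves impossibility, and Appendices C–E prove achievability.

## 2 Models and Main Results

### 2.1 The GHCM with Corrupted Vertices

Fix $d\ge1$, $\lambda>0$, $\gamma\in(0,1/2)$, and distinct distributions $P_+,P_-$ with densities $p,q$ relative to a common measure. We do not assume that $p/q$ is bounded. Put
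$$N=\lambda\log n,\qquad m=\nu_dN .$$

**Definition 2.1 (Corrupted GHCM).**

1. The vertex set $V$ is a Poisson process of intensity $N$ on the torus $\mathbb T$ of side $(n/\log n)^{1/d}$. We write $V(E)=V\cap E$. Distinct vertices are *visible*, written $u\sim v$, if $\|u-v\|\le1$.
2. The labels $x^\star_u\in\{\pm1\}$ are independent and uniform. Given the labels, each visible pair has an independent observation $Y_{uv}\sim P_{x^\star_ux^\star_v}$.
3. A set $F\subset V$ is *admissible* if $|F\cap B_z|\le\gamma m$ for all $z\in\mathbb T$. An adversary sees the whole sample, chooses an admissible $F$, and arbitrarily changes the observations with an endpoint in $F$.

The estimator knows the parameters and receives the locations and the resulting observations $Y'$.

After rescaling, steps 1 and 2 are the two-community symmetric model of [10]. It includes the symmetric GSBM and geometric $\mathbb Z_2$ synchronization.

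Let $H=V\setminus F$ be the set of *honest* vertices. The *overlap* of a labeling $\widetilde x$ is $|\sum_{u\in H}\widetilde x_ux^\star_u|/|H|$. An estimator achieves *partial*, *almost exact*, or *exact recovery* if its overlap is respectively $\Omega(1)$, $1-o(1)$, or $1$ with high probability, uniformly over adversaries.

### 2.2 Fundamental Limits

Each obstruction has an associated quantity. For walls, it is half of the fraction of the ball occupied by a central slab of width one:
$$\gamma_d=\frac{\operatorname{vol}\{y\in B_0:0\le y_1\le 1/2\}}{\nu_d},\qquad \gamma_1=\frac14,\quad\gamma_2=\frac16+\frac{\sqrt3}{4\pi},\quad\gamma_3=\frac{11}{32}.$$

For the seed, let $\Delta>1$ solve $\lambda\nu_dh(\Delta)=1$. The fullest visibility ball has $(\Delta+o(1))m$ vertices.

For bubbles, let $W(A)=A^{+1}\setminus A$, and define
$$J_d(\gamma)=\inf\Big\{\int_{W(A)}h(\rho)\ :\ \int_{W(A)\cap B_z}\rho\le2\gamma\nu_d\ \text{ for all }z\Big\}.\tag{1}$$
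The infimum is over nonempty compact $A\subset\mathbb R^d$ and measurable $\rho:W(A)\to[0,1]$. It is the least cost of thinning the process until some closed wall fits within two budgets.

For single vertices, let $g_c$ be $\frac12\log(p/q)$ clipped to $[-c,c]$, and define the *clipped CH divergence*
$$D_\gamma=\max_{c\ge0}\{\Phi(c)-2\gamma c\},\qquad\Phi(c)=1-\frac12\int\big(pe^{-g_c}+qe^{g_c}\big).\tag{2}$$

The four conditions for recovery are as follows.

| Condition | Statement | First needed for |
|---|---|---|
| (Wall) | $\gamma<\gamma_d$, and also $\lambda h(4\gamma)>1$ if $d=1$ | partial recovery |
| (Seed) | $3\gamma<\Delta$ | almost exact recovery |
| (Bubble) | $\lambda J_d(\gamma)>1$ | exact recovery |
| (Genie) | $\lambda\nu_dD_\gamma>1$ | exact recovery |

**Theorem 2.2 (Impossibility).** *In each case below, there is an adversary against which the conclusion holds for every estimator.*

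*(a) Suppose that $\gamma>\gamma_d$, or that $d=1$ and $\lambda h(4\gamma)<1$. Then the overlap is $o(1)$ with high probability, although only $o(n)$ vertices are corrupted.*

*(b) Suppose that $3\gamma>\Delta$. Then the overlap is at most $1/2+o(1)$ with probability at least $1/3-o(1)$.*

*(c) Suppose that $\lambda J_d(\gamma)<1$ or $\lambda\nu_dD_\gamma<1$. Then the overlap is less than $1$ with probability at least $1/2-o(1)$.*

**Theorem 2.3 (Achievability).** *Polynomial-time algorithms achieve*

*(a) partial recovery under (Wall);*

*(b) almost exact recovery under (Wall) and (Seed);*

*(c) exact recovery under (Wall), (Seed), (Bubble), and (Genie).*

The two theorems match except at equality in the conditions. The sharpness of $\gamma_d$ comes from the following result.

**Theorem 2.4 (Two-cap inequality).** *Let $A_1,A_2\subset B_0\subset\mathbb R^d$ be measurable, with $\|a_1-a_2\|\ge1$ for all $a_1\in A_1$ and $a_2\in A_2$. Then*
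$$\sqrt{\operatorname{vol}(A_1)\operatorname{vol}(A_2)}\le\big(\tfrac12-\gamma_d\big)\nu_d .$$
*Equality holds for the caps $\{y_1\ge1/2\}$ and $\{y_1\le-1/2\}$.*

#### Special cases

We have no closed form for $J_d$, but the following bounds describe its role.

**Proposition 2.5.**

*(i) If $\gamma\le1/4$, then $\nu_dh(4\gamma)\le J_d(\gamma)\le\nu_dh(2\gamma)$.*

*(ii) If $\gamma<\gamma_d$, then $J_d(\gamma)\ge2\gamma_d\nu_dh(\gamma/\gamma_d)>0$.*

*(iii) As $\gamma\uparrow\gamma_2$, we have $J_2(\gamma)=O(\gamma_2-\gamma)$.*

**Few corruptions.** As $\gamma\downarrow0$, we have $D_\gamma\to1-\int\sqrt{pq}$ and $J_d(\gamma)\to\nu_d$. We recover the threshold of [10], including its extra condition $\lambda>1$ in dimension one.

**Failure of local-to-global amplification.** We have $D_\gamma>0$ exactly when $2\gamma<\mathrm{TV}(P_+,P_-)$; see (6). If $\gamma<\gamma_d$ and $D_\gamma\le2\gamma_dh(\gamma/\gamma_d)$, then (Genie) implies (Bubble). In contrast, take $d=2$ and $\mathrm{TV}(P_+,P_-)>2\gamma_2$, as in any GSBM whose two edge probabilities differ by at least $0.61$. As $\gamma\uparrow\gamma_2$, the intensity required by (Genie) stays bounded, while the intensity required for exact recovery diverges.

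**An intermediate phase.** For $d\le2$, (Wall) implies (Seed), because $\gamma_d<1/3$. For $d\ge3$ and large $\lambda$, the interval $\Delta/3<\gamma<\gamma_d$ is nonempty. In it, partial recovery is efficiently achievable, but almost exact recovery is impossible even with noiseless observations.

## 3 Exact Recovery Algorithm

Assume (Wall), and let $n$ be large.

### 3.1 Witnesses

Fix a bounded function $\varphi$ with $\mathbb E_{P_\pm}\varphi=\pm1$. An affine function of $\mathbf 1\{p>q\}$ will do. Let $s=\lceil(\log n)^{2/3}\rceil$. A *biclique* is a pair of disjoint $s$-element sets $S,S'\subset V$ with $u\sim v$ for all $u\in S$ and $v\in S'$.

**Definition 3.1 (Witness).** A *witness* on $U\subset\mathbb T$ is a map $x:V(U)\to\{-1,0,1\}$ whose zero set is admissible, and which satisfies
$$\sum_{u\in S,\,v\in S'}x_ux_v\,\varphi(Y'_{uv})>0\tag{3}$$
for every biclique in $V(U)$ on which $x$ has no zeros.

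A witness explains the data by accusing the vertices in its zero set. We compare two witnesses near a point $z$ through
$$\langle x,x'\rangle_z=\sum_{u\in V(B_z)}x_ux'_u .$$

### 3.2 Blocks and Islands

Choose $\kappa\in(0,1/4)$ so small that $\varrho=1-2\kappa$ satisfies
$$\begin{cases}\gamma<\varrho^{d+1}\gamma_d&\text{if }d\ge2,\\ 4\gamma<\varrho^2\ \text{ and }\ \lambda\varrho\,h(4\gamma/\varrho^2)>1&\text{if }d=1.\end{cases}\tag{4}$$
Tile $\mathbb T$ by congruent closed cubes, called *blocks*, with diameter in $[\kappa/2,\kappa]$.

For $d\ge2$, a block $b$ is *sparse* if $|V(b)|<\varrho N\operatorname{vol}(b)$. For each sparse $b$, take the smallest box made of blocks that contains $b^{+3}$. While two boxes intersect, replace them by the smallest box containing both. The final boxes are the *islands*. For $d=1$, there are no sparse blocks or islands.

The *mainland* $K$ is $\mathbb T$ minus the interiors of the islands. A *piece* is an island or a block contained in $K$. For each piece $\Pi$, the set $\Pi\cap K$ is connected, since it is a block or the boundary of a box in dimension at least two. Distinct pieces can meet only in $K$.

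### 3.3 The Two Phases

**Algorithm 1.**

*Phase I.*

1. Among the blocks in $K$, choose $\Pi_0$ so that its center $z_0$ maximizes $|V(B_{z_0})|$. Take a spanning tree of the intersection graph of the pieces, rooted at $\Pi_0$.
2. **Seed.** Choose any witness $x^0$ on $\Pi_0^{+2}$. Let $\mathcal L(\Pi_0)$ consist of all witnesses $x$ on $\Pi_0^{+2}$ with $\langle x,x^0\rangle_{z_0}>0$.
3. **Propagate.** For each piece $\Pi$ with parent $\Pi'$, in breadth-first order, pick $z\in\Pi\cap\Pi'$. Let $\mathcal L(\Pi)$ consist of all witnesses $x$ on $\Pi^{+2}$ with $\langle x,x'\rangle_z>0$ for **every** $x'\in\mathcal L(\Pi')$.
4. **Decode.** Start from $\widehat x=0$. For each piece $\Pi$, while some $x\in\mathcal L(\Pi)$ is nonzero on at least $(\log n)^{5/6}$ vertices of $\Pi$ at which $\widehat x=0$, copy its values at those vertices to $\widehat x$.

*Phase II.*

5. **Refine.** With $c$ attaining the maximum in (2), output $\widetilde x_u=\operatorname{sign}\sum_{v\sim u}\widehat x_v\,g_c(Y'_{uv})$.

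By Lemma C.1, with high probability each region $\Pi^{+2}$ contains $O(\log n)$ vertices. Its witnesses can then be enumerated in polynomial time by trying all maps and all subsets. We abort if this size bound fails, so the running time is polynomial.

## 4 Proof Outline

**Impossibility.** Each attack produces data with several equally likely explanations. For a wall, one explanation accuses one half of its vertices. The other accuses the other half and flips the labels on one side.

**Achievability: comparing two witnesses.** By (3), a region where two witnesses agree cannot see a region where they disagree. The space between such regions must therefore be filled by the two zero sets. Slide a ball from one region to the other, and stop when it contains equal volumes of each. By Theorem 2.4, the zero sets then fill a $2\gamma_d$ fraction of the ball, which exceeds their joint budget. Hence two witnesses have a constant relative sign along any connected part of the mainland.

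**Achievability: Phase I.** Having positive relative sign need not be transitive, so propagating a single witness is unsafe. However, the truth is always on the list, so a witness aligned with the whole list is aligned with the truth. Transitivity is needed only at the seed. It holds there because three zero sets cannot cover the fullest ball.

**Achievability: Phase II.** A cluster of errors inside an island would give a pair $(A,\rho)$ in (1) of cost less than $J_d(\gamma)$. Thus Phase I mislabels only $o(\log n)$ honest vertices in each ball, and a Chernoff bound for the clipped statistic finishes the proof.

## 5 Discussion and Future Work

Our results concern two symmetric communities and exclude the critical cases. For a general GHCM, the cost of a wall should depend on which labels are moved by each permissible relabeling. The exponent of our running time depends on the parameters, and we do not know whether the linear time of [10] is attainable. We also do not know the optimal shapes in (1). In particular, is a single point optimal when $\gamma$ is small?

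## References

1. E. Abbe, F. Baccelli, A. Sankararaman. Community detection on Euclidean random graphs. *Information and Inference*, 2021.
2. E. Abbe, C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. FOCS, 2015.
3. M. Aizenman, J. Lebowitz. Metastability effects in bootstrap percolation. *J. Phys. A*, 1988.
4. A. Akopyan, R. Karasev. A tight estimate for the waist of the ball. arXiv:1608.06279.
5. A. Akopyan, R. Karasev. Gromov's waist of non-radial Gaussian measures and radial non-Gaussian measures. arXiv:1808.07350.
6. J. Arias-de-Reyna, K. Ball, R. Villa. Concentration of the distances in finite dimensional normed spaces. *Mathematika*, 1998.
7. V. Bhandari, N. Vaidya. On reliable broadcast in a radio network. PODC, 2005.
8. M. Fradelizi, M. Meyer. Some functional forms of Blaschke–Santaló inequality. arXiv:math/0609553.
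9. J. Gaudio, C. Guan. Sharp exact recovery threshold for two-community Euclidean random graphs. arXiv:2501.14830.
10. J. Gaudio, C. Guan, X. Niu, E. Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163.
11. J. Gaudio, A. Jin. Exact recovery in the geometric SBM. arXiv:2512.22773.
12. J. Gaudio, A. Jin. Exact recovery in the Geometric Hidden Community Model. arXiv:2601.17591.
13. J. Gaudio, X. Niu, E. Wei. Exact community recovery in the geometric SBM. SODA, 2024.
14. M. Hoeneveld, M. Otto, R. Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635.
15. S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, D. Steurer. Optimal robust community detection. arXiv:2611.25157.
16. P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
17. C.-Y. Koo. Broadcast in radio networks tolerating Byzantine adversarial behavior. PODC, 2004.
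18. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
19. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
20. A. Liu, A. Moitra. Minimax rates for robust community detection. arXiv:2207.11903.
21. H. Lu, J. Liu, K. Ren. Byzantine consensus in wireless networks. IACR ePrint 2024/2017.
22. A. Pagourtzis, G. Panagiotakos, D. Sakavalas. Reliable broadcast with respect to topology knowledge. DISC, 2014.
23. M. Pease, R. Shostak, L. Lamport. Reaching agreement in the presence of faults. *J. ACM*, 1980.
24. A. Pelc, D. Peleg. Broadcasting with locally bounded Byzantine faults. *Inform. Process. Lett.*, 2005.
25. A. Sankararaman, F. Baccelli. Community detection on Euclidean random graphs. SODA, 2018.

## Appendix A: The Two-Cap Inequality

### A.1 Proof of Theorem 2.4

We may assume that both sets are compact and have positive volume. If $d=1$, an open interval of length one in $B_0$ misses both sets. Their lengths therefore sum to at most $1$, and the claim follows. Assume $d\ge2$.

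Let $\Sigma(\alpha)=|S^{d-2}|\int_0^\alpha\sin^{d-2}t\,dt$ be the area of a cap of angular radius $\alpha$ in $S^{d-1}$. It is log-concave, as the primitive of a log-concave function. We use the spherical isoperimetric inequality [19]: the $\theta$-neighborhood of a set of area $\Sigma(\alpha)>0$ has area at least $\Sigma(\min\{\alpha+\theta,\pi\})$.

Consequently, if two sets of positive areas $\Sigma(\alpha_1),\Sigma(\alpha_2)$ are at angular distance at least $\theta$, then $\alpha_1+\alpha_2\le\pi-\theta$, and
$$\sqrt{\Sigma(\alpha_1)\Sigma(\alpha_2)}\le\Sigma\big((\pi-\theta)/2\big).\tag{5}$$

**Step 1: matching the radii.** For $a_i\in A_i$, the convex function $t\mapsto\|ta_1-a_2\|$ is at most $1$ at $t=0$ and at least $1$ at $t=1$. It is therefore at least $1$ for $t\ge1$. So we may enlarge $A_1$ to $\{ta:a\in A_1,\ t\ge1\}\cap B_0$, and then enlarge $A_2$ in the same way.

The area $f_i(r)$ of $A_i\cap rS^{d-1}$ is now nondecreasing on $[0,1]$. For $t\in(0,1]$, define $r_i(t)$ by
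$$\int_0^{r_i(t)}f_i=t\operatorname{vol}(A_i).$$
Each $r_i$ is concave and strictly increasing, with $r_i(1)=1$ and $f_i(r_i)r_i'=\operatorname{vol}(A_i)$ almost everywhere.

Put $\mu=(r_1+r_2)/2$ and $\delta=(r_1-r_2)/2$. The two slices have positive area, so they contain a pair of points in non-antipodal directions. This forces $\mu>1/2$. Also $|\delta|\le1-\mu$.

We reparametrize by $\mu\in(\mu_0,1]$, where $\mu_0\ge1/2$. Then $\delta$ is a $1$-Lipschitz function of $\mu$ with $\delta(1)=0$, and
$$\sqrt{\operatorname{vol}(A_1)\operatorname{vol}(A_2)}=\int_0^1\sqrt{f_1(r_1)f_2(r_2)\,r_1'r_2'}\,dt=\int_{\mu_0}^1\sqrt{f_1(r_1)f_2(r_2)}\,\sqrt{1-\dot\delta^2}\,d\mu .$$

**Step 2: bounding one pair of slices.** The directions of the two slices are at angular distance at least $\theta$, where $r_1^2+r_2^2-2r_1r_2\cos\theta=1$. For $\psi=(\pi-\theta)/2$, this reads
$$\sin^2\psi=\frac{\mu^2-1/4}{\mu^2-\delta^2},\qquad\cos^2\psi=\frac{1/4-\delta^2}{\mu^2-\delta^2}.$$
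By (5),
$$\sqrt{f_1f_2}\le(\mu^2-\delta^2)^{\frac{d-1}2}\Sigma(\psi)=\big(\mu^2-\tfrac14\big)^{\frac{d-1}2}\frac{G(\psi)}{\cos\psi},\qquad G(\psi):=\frac{\Sigma(\psi)\cos\psi}{\sin^{d-1}\psi}.$$
Substituting $\sin t=y\sin\psi$ in the integral defining $\Sigma$ gives
$$G(\psi)=|S^{d-2}|\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1+(1-y^2)\tan^2\psi}},$$
so $G$ is decreasing on $(0,\pi/2)$.

Let $\psi_0=\arccos(1/(2\mu))$, so that $\psi_0\le\psi$. Let $w(\mu)=\mu^{d-1}\Sigma(\psi_0)$. This is the area of the slice of radius $\mu$ of the cap $\{y_1\ge1/2\}$, and it increases with $\mu$. Since $G(\psi)\le G(\psi_0)$,
$$\frac{f_1f_2}{w^2}\le\frac{\cos^2\psi_0}{\cos^2\psi}=1+\frac{(4\mu^2-1)\,\delta^2}{\mu^2(1-4\delta^2)}\le1+\frac{(2\mu+1)\,\delta^2}{\mu^2(3-2\mu)}\le1+4\delta^2 .$$
The middle inequality uses $1-4\delta^2\ge(2\mu-1)(3-2\mu)$. The last uses
$$4\mu^2(3-2\mu)-(2\mu+1)=(2\mu-1)(1+4\mu-4\mu^2)\ge0 .$$

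**Step 3: unequal radii do not help.** By Steps 1 and 2 and the AM–GM inequality,
$$\sqrt{\operatorname{vol}(A_1)\operatorname{vol}(A_2)}\le\int_{\mu_0}^1w\,\big(1+2\delta^2-\tfrac12\dot\delta^2\big)\,d\mu .$$
Since $\delta(1)=0$ and $w$ increases, the Cauchy–Schwarz inequality gives $w(\mu)\delta(\mu)^2\le(1-\mu)\int_\mu^1w\dot\delta^2$. Integrating in $\mu$ yields $\int w\delta^2\le\frac18\int w\dot\delta^2$. The right side above is therefore at most $\int_{1/2}^1w$, which is the volume $(\frac12-\gamma_d)\nu_d$ of the cap. ∎

### A.2 Proof of Proposition 2.5

The function $h$ is convex and decreasing on $[0,1]$. Hence a part of $W(A)$ that lies in one unit ball and has volume at least $a\nu_d$, where $a\ge2\gamma$, contributes at least $a\nu_dh(2\gamma/a)$ to (1).

(i) The extreme points of $A$ in two opposite directions are the centers of two disjoint open half-balls contained in $W(A)$. Apply the observation to each with $a=1/2$. For the upper bound, take $A$ to be a point and $\rho=2\gamma$.

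(ii) Move $z$ continuously from a point of $A$ to infinity. At some position, $B_z\cap A$ and $B_z\setminus A^{+1}$ have equal volume. Theorem 2.4 then gives $\operatorname{vol}(W(A)\cap B_z)\ge2\gamma_d\nu_d$. Apply the observation with $a=2\gamma_d$.

(iii) Let $A$ be a disk of radius $r=1/(\gamma_2-\gamma)$. Inside any unit disk, $W(A)$ lies in a strip of width $1+O(1/r)$, so it has area at most $(2\gamma_2+O(1/r))\pi$ there. Some constant $\rho=1-O(1/r)$ is therefore feasible. Since $h(\rho)\le(1-\rho)^2$ and $W(A)$ has area $O(r)$, the cost is $O(1/r)$. ∎

## Appendix B: Proof of Impossibility (Theorem 2.2)

### B.1 Walls

**Lemma B.1.** *Suppose that $V$ is partitioned, using only the locations and independent randomness, into chambers $A_i$ and walls $C_j=C_j^+\sqcup C_j^-$ with these properties:*

- *No visible pair joins two different chambers or two different walls.*
- *Each $C_j$ sees at most two chambers, $A_{l(j)}$ and $A_{r(j)}$.*
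- *The set $\bigcup_jC_j^{\theta_j}$ is admissible for every choice of signs $\theta_j$.*

*Then there are an adversary, corrupting only wall vertices, and a random labeling $x$ such that $x^\star=\varepsilon_ix$ on each $A_i$. Given the locations, the partition, $x$, and $Y'$, the signs $\varepsilon_i$ are independent and uniform.*

*Proof.* Draw independent uniform signs $\varepsilon_i$. Set $x=\varepsilon_ix^\star$ on $A_i$ and $x=\varepsilon_{l(j)}x^\star$ on $C_j$. Then $x$ is uniform and independent of $\varepsilon$.

Let $\theta_j=\varepsilon_{l(j)}\varepsilon_{r(j)}$. The adversary corrupts $C_j^{\theta_j}$, and resamples each observation between this set and $A_{r(j)}$ from $P_{-x^\star_ux^\star_v}$.

An observation between $C_j^\tau$ and $A_{r(j)}$ now has law $P_{-\tau x_ux_v}$, whether or not $\tau=\theta_j$. Every other observation has law $P_{x_ux_v}$. So the conditional law of $Y'$ does not involve $\varepsilon$. ∎

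*Proof of part (a).* It suffices to find, with high probability, such a partition in which the largest chamber and the union of the walls each have $o(n)$ vertices. Indeed, for any estimator, the sum $\sum_i\varepsilon_i\sum_{u\in A_i}\widetilde x_ux_u$ then has conditional second moment at most $\sum_i|A_i|^2=o(n^2)$.

*Case $d=1$.* Decreasing $\gamma$ if necessary, assume that $\gamma<1/4$ and $\lambda h(4\gamma)<1$. A unit interval has at most $2\lfloor\gamma m\rfloor$ vertices with probability $n^{-\lambda h(4\gamma)-o(1)}$. Cut the circle into $\lfloor\log n\rfloor$ equal arcs. The middle third of each contains $\Omega(n/\log^2n)$ disjoint unit intervals. So with high probability, every middle third contains one with at most $2\lfloor\gamma m\rfloor$ vertices. Take one such interval from each arc as a wall, and split its vertices evenly. The chambers are the arcs between the walls.

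*Case $d\ge2$.* Tile $\mathbb T$ by cubes of side $\ell=\Theta(\log n)$. With high probability, each has at most $2N\ell^d$ vertices. In each tile, let $A$ be the $\sqrt\ell$-neighborhood of the concentric cube of side $\ell-2\sqrt\ell-6$. It fills a $1-o(1)$ fraction of the tile, and no unit ball meets two of the shells $W(A)$.

Near $W(A)$, the distance to the inner cube has an $O(\ell^{-1/2})$-Lipschitz gradient. So within any ball of radius $1+\epsilon$, the shell lies in a slab of width $1+o(1)$. A slab meets a ball in the largest volume when it is central. Hence the shell has volume at most $2\gamma_d\nu_d(1+\epsilon)^d+o(1)$ in that ball. Fix $\epsilon>0$ with $\gamma_d(1+\epsilon)^d<\gamma$.

Split $V(W(A))$ by fair coins. Each unit ball that meets the shell lies in one of $O(\ell^d)$ fixed balls of radius $1+\epsilon$. By the Poisson tail bound, both halves are admissible with probability $1-n^{-\Omega(1)}$. In every tile where this happens, take $V(A)$ as a chamber and $V(W(A))$ as a wall. The remaining $o(n)$ vertices form one more chamber. ∎

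### B.2 Lack of a Seed

*Proof of part (b).* Fix $\Delta'\in(\Delta,3\gamma)$, and tile $\mathbb T$ by cubes with diameter in $[\epsilon/2,\epsilon]$. For small $\epsilon$, a union bound shows that with high probability every ball of radius $1+2\epsilon$ about a cube center has at most $\Delta'm$ vertices.

Color the vertices of each cube as evenly as possible with colors in $\mathbb Z/3$. Each color class $C_i$ has $|V|/3+o(n)$ vertices. It has at most $\Delta'm/3+O(1)$ vertices in any unit ball, so it is admissible.

The adversary draws a uniform color $i$ and sets $F=C_i$. Let $x$ be $x^\star$ flipped on $C_{i+1}$. Consider the rule that an observation has law $P_{x_ux_v}$ within a color class and law $P_{-x_ux_v}$ between classes. Pairs of honest vertices already obey this rule, and the adversary resamples all other pairs to obey it. Then $(x,Y')$ is independent of $i$.

For any estimate $\widetilde x$, two of the three sums $\sum_{u\in C_j}\widetilde x_ux_u$ are both nonnegative or both nonpositive. With probability $1/3$, these two classes are the honest ones. In that case the sums enter the overlap with opposite signs, so the overlap is at most $1/2+o(1)$. ∎

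### B.3 Bubbles

*Proof of part (c) when $\lambda J_d(\gamma)<1$.* Take a feasible pair $(A,\rho)$ with $\lambda\int h(\rho)<1$. Replace $A$ by $A^{+\epsilon}$, extend $\rho$ by zero, and multiply it by $1-\epsilon$. For small $\epsilon$, the cost remains below $1/\lambda$. Now $A$ has positive volume, and the constraints in (1) have uniform slack.

Let $\mathcal E$ be the event that $V(A)\neq\emptyset$ and that $V(W(A))$ is a union of two admissible sets. Let $\widetilde{\mathbb P}$ be the law under which the intensity on $W(A)$ is $N\rho$. Splitting by fair coins, as above, shows that $\widetilde{\mathbb P}(\mathcal E)\to1$.

The relative entropy of $\widetilde{\mathbb P}$ with respect to $\mathbb P$ is $N\int h(\rho)$. By the data processing inequality,
$$\widetilde{\mathbb P}(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le N\int h(\rho)+\log2 .$$
Thus $\mathbb P(\mathcal E)\ge n^{-1+\Omega(1)}$. The torus contains $\Omega(n/\log n)$ disjoint translates of $A^{+1}$, so with high probability $\mathcal E$ occurs in one of them. Lemma B.1, applied with one wall and two nonempty chambers, completes the proof. ∎

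### B.4 Single Vertices

Put $p_c=pe^{-g_c}$ and $q_c=qe^{g_c}$. These agree wherever $g_c$ is not clipped. Differentiating (2) gives
$$\Phi'(c)=\frac12\int|p_c-q_c|=\frac12\int\Big[(pe^{-c}-qe^c)_++(qe^{-c}-pe^c)_+\Big].\tag{6}$$
So $\Phi'$ is continuous and decreases from $\mathrm{TV}(P_+,P_-)$ to $0$. Also $D_\gamma$ is convex in $\gamma$, and hence continuous for $\gamma>0$.

*Proof of part (c) when $\lambda\nu_dD_\gamma<1$.* Choose $\gamma'\in(0,\gamma)$ and $\epsilon>0$ with $\lambda\nu_d(D_{\gamma'}+\epsilon)<1$. Let $c$ attain $D_{\gamma'}$. Then
$$\Phi'(c)\le2\gamma',\qquad\Phi(c)-c\,\Phi'(c)=D_{\gamma'} .$$
We couple two samples of the model so that they have a common corruption.

*Targets.* Place $\Omega(n/\log n)$ balls of volume $1/N$ with centers at mutual distance at least $5$, and condition on the vertex locations inside them. A *target* is a vertex that is alone in such a ball. With high probability there are $\Omega(n/\log n)$ targets.

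The *star* of a target $u$ is $\{(v,Y_{uv},a_v):v\sim u\}$, where $a_v=x^\star_ux^\star_v$. The stars are independent marked Poisson processes with mean size $m-1$. The mark density is $p/2$ for $a=1$ and $q/2$ for $a=-1$. Call this law $\mathbb P_u$, and define $\widetilde{\mathbb P}_u$ by replacing $p,q$ with $p_c,q_c$ in the intensity. Then
$$\log\frac{d\widetilde{\mathbb P}_u}{d\mathbb P_u}=(m-1)\Phi(c)-\sum_{v\sim u}a_v\,g_c(Y_{uv}).$$
Under $\widetilde{\mathbb P}_u$, this has mean $(m-1)D_{\gamma'}$ and variance $O(m)$.

*Coupling the stars.* Consider a Poisson process on the same region with marks $(y,a,a')$ and the following mark intensities.

| $(a,a')$ | $(+,-)$ and $(-,+)$, each | $(+,+)$ | $(-,-)$ |
|---|---|---|---|
| intensity | $\frac12\min(p_c,q_c)$ | $\frac12(p_c-q_c)_+$ | $\frac12(q_c-p_c)_+$ |

Forgetting either sign gives a star with law $\widetilde{\mathbb P}_u$. The set $S_u=\{v:a_v=a'_v\}$ has Poisson size with mean $(m-1)\Phi'(c)\le2\gamma'm$.

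With probability $1-o(1)$, both log-likelihood ratios are at most $m(D_{\gamma'}+\epsilon)$ and $|S_u|\le2\lfloor\gamma m\rfloor$. Restrict the law to this event and multiply it by $e^{-m(D_{\gamma'}+\epsilon)}$. The result is a symmetric measure on pairs of stars. Its mass is $n^{-1+\Omega(1)}$, and its marginals are dominated by $\mathbb P_u$.

Adding the missing mass on pairs of identical stars gives a coupling of $\mathbb P_u$ with itself. Use it independently at all targets, and call $u$ *switched* if its pair comes from the first part. With high probability, some target is switched.

*Completing the samples.* Give each target an independent uniform label $x_u$. Set $x'_u=-x_u$ if $u$ is switched, and $x'_u=x_u$ otherwise. In its star, set $x_v=a_vx_u$ and $x'_v=a'_vx'_u$. All other vertices have the same location and label in both samples.

Let $S$ be the union of the sets $S_u$ over switched targets. Then $x$ and $x'$ differ exactly on $S$ and on the switched targets. Draw each remaining observation once for both samples if its pair avoids $S$, and separately otherwise. Each sample has the law of the model, and their observations differ only on pairs that meet $S$.

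Splitting each $S_u$ evenly writes $S=F\sqcup F'$ with both parts admissible. Let $Y'$ follow the first sample on pairs that avoid $F$, and the second sample on all other pairs. This is a corruption of the first sample by $F$, and of the second by $F'$.

A switched target is honest in both samples, and so is any vertex outside all the stars. Their relative labels differ between the samples, so no output is exact for both. The coupling defines two randomized adversaries, and their equal mixture proves the claim. ∎

## Appendix C: Connectivity and Comparison of Witnesses

From now on we assume (Wall). Every high-probability event below depends only on the uncorrupted sample, and its consequences hold simultaneously for all corruptions.

**Lemma C.1.** *There is a constant $R\ge1$ such that the following hold with high probability.*

*(i) Every block has $O(\log n)$ vertices.*

*(ii) Every piece has diameter at most $R$, and the islands contain $o(n)$ vertices in total.*

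*(iii) If $d=1$, every run of consecutive blocks of total length at least $\varrho$ has more than $2\gamma m/\varrho$ vertices.*

*(iv) The maps $\pm x^\star\mathbf 1_H$ are witnesses on $\mathbb T$.*

*(v) Under (Seed), $|V(B_{z_0})|\ge(3\gamma+\Omega(1))m$.*

*Proof.* Parts (i) and (iii) follow from the Poisson tail bound and a union bound, using (4) for (iii).

For (ii), we use the merging argument of [3]. Blocks are sparse independently, each with probability at most $n^{-c_1}$ for some $c_1>0$. The longest side of a box is subadditive under merging, so a box formed from $j$ sparse blocks has sides at most $7j$. Let $M=\lceil2/c_1\rceil$. The first box formed from more than $M$ sparse blocks is formed from at most $2M$. If it exists, some cube of side $14M$ contains more than $M$ sparse blocks, which has probability $O(n\cdot n^{-c_1M})=o(1)$. By Markov's inequality there are $n^{1-\Omega(1)}$ islands, and (i) bounds their populations.

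For (iv), condition on the locations and labels. A biclique has diameter at most $2$, so by (i) there are $n^{O(1)}$ bicliques. For each of them, $\sum x^\star_ux^\star_v\varphi(Y_{uv})$ is a sum of $s^2$ bounded independent variables of mean $1$. By Hoeffding's inequality, it is nonpositive with probability $e^{-\Omega(s^2)}=n^{-\omega(1)}$. On bicliques inside $H$, we have $Y'=Y$.

For (v), fix $\Delta'$ with $\max\{1,3\gamma\}<\Delta'<\Delta$. For a block center $z$, the event $|V(B_z)|\ge\Delta'm$ has probability $n^{-1+\Omega(1)}$. The event that no sparse block meets $B_z(R)$ has probability $1-o(1)$. Both events are increasing, so by the Harris inequality their intersection has probability at least $n^{-1+\Omega(1)}$. With high probability it occurs at one of $\Omega(n/\log n)$ well-separated centers. By (ii), that center lies in no island. ∎

**Lemma C.2 (Comparison).** *On the event of Lemma C.1, let $E\subset K$ be nonempty, closed, and connected. Let $x,x'$ be witnesses on regions containing $E^{+2}$. Then there is a sign $\sigma$ such that*

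*(i) every block meeting $E^{+1}$ has fewer than $s$ vertices with $x_ux'_u=-\sigma$;*

*(ii) $\sigma\langle x,x'\rangle_z\ge c_0m$ for all $z\in E$, where $c_0>0$ is a constant.*

When $\sigma=1$, we say that $x$ and $x'$ are *aligned on $E$*.

*Proof.* Call a block in $E^{+2}$ *positive* if it has at least $s$ vertices with $x_ux'_u=1$. Call it *negative* if it has at least $s$ vertices with $x_ux'_u=-1$, and *neutral* if it is neither. We use two facts.

**(F1)** A positive block and a negative block are at distance greater than $\varrho$. In particular, no block is both. Otherwise, since $\varrho+2\kappa=1$, some $s$ agreeing vertices and $s$ disagreeing vertices would form a biclique. On it, the sums (3) for $x$ and $x'$ would be negatives of each other.

**(F2)** The neutral blocks inside a unit ball contain at most $2\gamma m+O(s)$ vertices in total. Indeed, each has fewer than $2s$ vertices outside the two zero sets.

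If $d=1$, then (F2) and Lemma C.1(iii) show that every run of neutral blocks is shorter than $\varrho$. By (F1), all non-neutral blocks have the same sign. This proves (i).

Let $d\ge2$. For $z\in E^{+1}$, let $\alpha_+(z)$ and $\alpha_-(z)$ be the volumes of the parts of $B_z(\varrho)$ covered by positive and by negative blocks. The blocks meeting $B_z(\varrho)$ lie in $B_z\subset K^{+2}$, so none is sparse. By (F2), the neutral ones have total volume at most $2\gamma\nu_d/\varrho+o(1)$. By (4), this is less than $2\gamma_d\nu_d\varrho^d$. Hence
$$\frac{\alpha_+(z)+\alpha_-(z)}2>\big(\tfrac12-\gamma_d\big)\nu_d\varrho^d\ge\sqrt{\alpha_+(z)\alpha_-(z)},$$
where the second inequality follows from (F1) and Theorem 2.4, scaled by $\varrho$.

Thus $\alpha_+(z)\ne\alpha_-(z)$. These functions are continuous and $E^{+1}$ is connected, so one sign $\sigma$ satisfies $\alpha_\sigma>\alpha_{-\sigma}\ge0$ throughout. Every point of $E^{+1}$ is therefore within $\varrho$ of a block of sign $\sigma$. By (F1), it lies in no block of sign $-\sigma$. This proves (i).

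For (ii), the ball $B_z$ has $(2\gamma+\Omega(1))m$ vertices. For $d=1$, this follows from Lemma C.1(iii). For $d\ge2$, the count is at least $\varrho^{d+1}m>\gamma m/\gamma_d$, and $\gamma_d<1/2$. At most $2\gamma m$ of these vertices have $x_ux'_u=0$, and by (i) only $O(s)$ have $x_ux'_u=-\sigma$. ∎

## Appendix D: Phase I: Proof of Partial and Almost Exact Recovery

### D.1 Partial Recovery

Without (Seed), we use a different algorithm, which finds a single witness on a long tube.

*Proof of Theorem 2.3(a).* Take a square lattice in $\mathbb T$ with bounded spacing greater than $2R+6$. Let $e_1,e_2,\dots$ be the segments of a self-avoiding lattice path that visits every lattice point. Put $U_i=e_i^{+(R+2)}$ and $U=\bigcup_iU_i$.

If $|i-j|\ge2$, then $U_i$ and $U_j$ are more than $2$ apart. Each constraint in Definition 3.1 involves a set of diameter at most $2$. So a map is a witness on $U$ exactly when it is a witness on every $U_i\cup U_{i+1}$. There are only $n^{O(1)}$ maps on each $V(U_i)$, so dynamic programming along the path finds a witness $x$ on $U$ in polynomial time. One exists by Lemma C.1(iv).

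Let $E$ be the union of the sets $\Pi\cap K$ over all pieces $\Pi$ that meet the path. Then $E$ is connected and $E^{+2}\subset U$. Choose a point $z\in E$ within distance $R$ of each lattice point. This gives $\Omega(n/\log n)$ disjoint balls $B_z$. By Lemma C.2(ii),
$$\Big|\sum_z\langle x,x^\star\mathbf 1_H\rangle_z\Big|=\Omega(n).$$
Output the nonzero values of $x$ in these balls, and fair coins everywhere else. With high probability the coins contribute $o(n)$ to the sum defining the overlap. ∎

### D.2 Propagating Lists

Assume (Seed) as well. Let $\xi=\pm x^\star\mathbf 1_H$, with the sign chosen so that $\xi$ and $x^0$ are aligned on $\Pi_0$.

**Lemma D.1.** *For every piece $\Pi$, the list $\mathcal L(\Pi)$ contains the restriction of $\xi$, and each of its members is aligned with $\xi$ on $\Pi\cap K$.*

*Proof.* The restriction of $\xi$ belongs to $\mathcal L(\Pi_0)$ by Lemma C.2(ii). Let $x\in\mathcal L(\Pi_0)$, and let $\sigma$ be its sign relative to $\xi$ on $\Pi_0$. By Lemma C.1(v), the maps $x$, $x^0$, and $\xi$ are all nonzero at $\Omega(m)$ vertices of $B_{z_0}$. By Lemma C.2(i), all but $O(s)$ of these vertices satisfy
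$$x_ux^0_u=1,\qquad x^0_u\xi_u=1,\qquad x_u\xi_u=\sigma .$$
Hence $\sigma=1$.

Now suppose that the claim holds for the parent $\Pi'$ of $\Pi$, and let $z\in\Pi\cap\Pi'\subset K$ be the point chosen in step 3. Every $x'\in\mathcal L(\Pi')$ has $\langle\xi,x'\rangle_z>0$, so the restriction of $\xi$ enters $\mathcal L(\Pi)$. Conversely, every $x\in\mathcal L(\Pi)$ has $\langle x,\xi\rangle_z>0$, because $\xi$ is on the parent's list. By Lemma C.2, $x$ is aligned with $\xi$ on the connected set $\Pi\cap K$. ∎

**Lemma D.2.** *Suppose that every $x\in\mathcal L(\Pi)$ has $O(s)$ vertices in $\Pi$ with $x_u\xi_u=-1$. Then $\widehat x$ differs from $\xi$ at $O((\log n)^{5/6})$ honest vertices of $\Pi$.*

*Proof.* The piece has $O(\log n)$ vertices, so step 4 runs for $O((\log n)^{1/6})$ rounds. Each round mislabels $O(s)$ honest vertices. Since $\xi$ is on the list, fewer than $(\log n)^{5/6}$ honest vertices are unlabeled at the end. ∎

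*Proof of Theorem 2.3(b).* By Lemmas D.1 and C.2(i), Lemma D.2 applies to each of the $O(n/\log n)$ blocks in $K$. The islands contain $o(n)$ vertices. So $\widehat x$, with its zeros replaced arbitrarily, agrees with $\xi$ at all but $o(n)$ honest vertices. Finally, averaging the budget over $z$ gives $|F|\le\gamma\lambda n$, so $|H|=\Omega(n)$. ∎

## Appendix E: Proof of Exact Recovery

Assume all four conditions. We first control the errors inside the islands.

**Lemma E.1.** *With high probability, for every island $I$ and every $x\in\mathcal L(I)$, only $O(s)$ vertices of $I$ have $x_u\xi_u=-1$.*

*Proof.* Write $J=J_d(\gamma)$, and fix $\zeta>0$ with $\lambda(J-\zeta)>1$. Choose $\kappa_1>0$ so small that $\varrho_1=1-2\kappa_1$ satisfies
$$R^d\sup_{0\le y\le1}\big|\varrho_1^{-d}h(\varrho_1^{d+1}y)-h(y)\big|\le\zeta.\tag{7}$$
Subdivide each block into a fixed number of congruent closed cubes of diameter at most $\kappa_1$, called *cells*. On a cell $b$, define the empirical density
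$$\widehat\rho=\min\Big\{1,\ \frac{|V(b)|}{N\operatorname{vol}(b)}\Big\}.$$

On a fixed box of blocks with diameter at most $R$, the function $\widehat\rho$ has $N^{O(1)}$ possible outcomes. By the Poisson tail bound, each outcome has probability at most $\exp(-N\int h(\widehat\rho))$. There are $O(n)$ such boxes. So with high probability, every island satisfies
$$\int_Ih(\widehat\rho)<J-\zeta.\tag{8}$$

Classify the cells of $I$ as positive, negative, or neutral for the pair $x,\xi$, as in Lemma C.2. Facts (F1) and (F2) hold for cells, with $\varrho_1$ in place of $\varrho$. It suffices to show that the union $A$ of the negative cells is empty. Suppose that it is not.

By Lemmas D.1 and C.2(i), $A$ is at distance greater than $1$ from $\partial I$. Hence $W'=A^{+\varrho_1}\setminus A$ lies in the interior of $I$. A cell that meets $W'$ is not negative, by the definition of $A$, and it is not positive, by (F1). So it is neutral, and (F2) gives
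$$\int_{W'\cap B_z(\varrho_1)}\widehat\rho\le2\gamma\nu_d+o(1)\qquad\text{for all }z .$$

View $I$ as a subset of $\mathbb R^d$. Consider the set $A/\varrho_1$, for which $W(A/\varrho_1)=W'/\varrho_1$, together with the density $\rho(y)=\varrho_1^{d+1}\widehat\rho(\varrho_1y)$. Its mass in any unit ball is at most $\varrho_1(2\gamma\nu_d+o(1))\le2\gamma\nu_d$, so this pair is feasible in (1). By (7) and (8), its cost is
$$\varrho_1^{-d}\int_{W'}h\big(\varrho_1^{d+1}\widehat\rho\big)\le\int_Ih(\widehat\rho)+\zeta<J .$$
This contradicts the definition of $J$. ∎

*Proof of Theorem 2.3(c).* Lemma D.2 now applies to every piece, and a unit ball meets $O(1)$ pieces. So $\widehat x$ differs from $\xi$ at $o(m)$ honest vertices in each unit ball.

Define a statistic of the uncorrupted sample by
$$T_u=\sum_{v\sim u}x^\star_ux^\star_v\,g_c(Y_{uv}).$$
Each corrupted or mislabeled neighbor changes the sum in step 5 by at most $2c$. So every honest $u$ satisfies
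$$\xi_u\sum_{v\sim u}\widehat x_v\,g_c(Y'_{uv})\ge T_u-2c\gamma m-o(m).\tag{9}$$

For a vertex added at a fixed location, $T_u$ is a compound Poisson variable with $\mathbb Ee^{-T_u}=e^{-m\Phi(c)}$. Choose $\epsilon>0$ with $\lambda\nu_d(D_\gamma-\epsilon)>1$. By the Mecke formula and Markov's inequality, the expected number of vertices with $T_u\le(2c\gamma+\epsilon)m$ is at most
$$\lambda n\,e^{-m(\Phi(c)-2c\gamma-\epsilon)}=\lambda\,n^{1-\lambda\nu_d(D_\gamma-\epsilon)}=o(1).$$
With high probability, the right side of (9) is therefore positive for every honest $u$. Hence $\widetilde x=\xi$ on $H$. ∎
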